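# Error Bounds of Exact Order for Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a monotone operator on a Hilbert space. We prove that in any open subset of the range of $F$, a dense set of right-hand sides $\bar v$ gives the inclusion $\bar v\in F(x)$ a unique solution $\bar x$ and the cubic error bound $\|x-\bar x\|^3\le\tau\,\mathrm d(\bar v,F(x))$ for small residuals. In a $q$-uniformly convex Banach space with $q>2$, the same holds with order $2q-1$. These orders are attained without logarithmic loss. In infinite dimensional Hilbert spaces, and in $\ell^q$ and $L^q[0,1]$ with $q>2$, no asymptotically stronger error bound function can be guaranteed, even at a single right-hand side.

**Key words:** *nonlinear error bounds, calmness of set-valued maps, monotone operators, variational inequalities, martingales*

**Mathematics Subject Classification:** *47H05, 49J53, 90C31, 60G42*

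## 1 Introduction

Let $X$ be a real Banach space and $F:X\rightrightarrows X^*$ a monotone operator. Given $\bar v\in X^*$, consider the problem of finding $x$ such that

$$\bar v\in F(x).\tag{1}$$

This covers convex minimization, convex-concave saddle point problems and monotone variational inequalities. We measure its stability by the notion of calmness used by R. Zhang [16, Section 4], allowing a constant factor.

**Definition 1.1.** *Let $\phi:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\phi(0)=0$, and let $\bar v\in F(\bar x)$. The map $F^{-1}$ is $\phi$-calm at $(\bar v,\bar x)$ if there exist $\tau,\varepsilon,\delta>0$ such that*

$$\phi(\mathrm d(x,F^{-1}(\bar v)))\le\tau\|v-\bar v\|\quad\forall\,x\in\mathbb B(\bar x,\varepsilon),\ \forall\,v\in F(x)\cap\mathbb B(\bar v,\delta).$$

*For $\phi(t)=t^\kappa$ we speak of calmness of order $\kappa$.*

Zhang derives nonlinear error bounds from $\phi$-calmness of an inverse subdifferential. We ask which functions $\phi$ become available, with no structural assumption on $F$, after an arbitrarily small change of $\bar v$.

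In finite dimensions, Mignot's theorem [9] gives order one almost everywhere in the interior of the range of a maximal monotone operator. For subdifferentials on a Hilbert space, order one holds on a dense subset of that interior, by the results on Lipschitz smooth points of Fabian [4] and Borwein and Preiss [1]; see also [8]. For general monotone operators, Kenderov [6] proved generic single-valuedness and continuity, and Preiss and Zajíček [12] refined the size of the exceptional set. These last results give no modulus of continuity, and we know of no published one.

We answer the question under the following hypothesis.

**(H$_q$)** Either $q=2$ and $X$ is a Hilbert space, or $2<q<\infty$ and the modulus of convexity of $X$ is at least $c\varepsilon^q$ for some $c>0$.

Under (H$_q$), calmness of order $2q-1$ holds densely in the interior of the range (Corollary 2.6). If $X$ also contains a copy of $\ell^q$, then $\phi$-calmness can be guaranteed for all surjective monotone operators exactly when $\phi(t)=O(t^{2q-1})$ as $t\downarrow0$ (Theorem 4.2).

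The obstruction to lower orders is a short explicit example. The difficulty is to attain the order $2q-1$ itself, since an argument that loses a fixed factor at every scale can only approach it. We move the right-hand side with a random velocity and convert oscillations of $F^{-1}$ into an expected gain. The velocity must stay Hölder continuous at the point finally selected, and in Hilbert space the law of the iterated logarithm works against this. We therefore remove certain moderate deviations of the velocity, at a cost smaller than the gain, and show that this controls the large deviations at all scales together.

The use of martingales in uniformly convex spaces goes back to Pisier [11]. Our comparison of two deviation levels is in the spirit of Burkholder and Gundy [2], and the selected point is an analogue of a slow point of Brownian motion [5].

In the sequel, $\mathbb B(x,r)$ is a closed ball, $1/p+1/q=1$, and $\mathsf P$, $\mathsf E$ denote probability and expectation. Under (H$_q$) the space $X$ is reflexive. We use the following known facts in reflexive spaces.

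(a) A monotone operator is locally bounded at interior points of its domain [13].

(b) A monotone map $X^*\rightrightarrows X$ with values in $\mathbb B(0,R)$ has a monotone extension with nonempty values in $\mathbb B(0,R)$ at every point (Debrunner–Flor [3]; see [10]).

(c) A maximal monotone operator with bounded domain is surjective, and so is a continuous coercive monotone map. A continuous, everywhere defined monotone map is maximal [15].

(d) Under (H$_q$) there is $S\ge1$ such that $\mathsf E\|w+\xi\|^p\le\|w\|^p+S\,\mathsf E\|\xi\|^p$ for every $w\in X^*$ and every finitely valued $X^*$-valued $\xi$ with mean zero. This follows from the $p$-uniform smoothness of $X^*$ [14].

The paper is organized as follows. In Section 2 we prove the main theorem and its corollaries, using one estimate that is established in Section 3. In Section 4 we obtain the necessary condition on $\phi$. Section 5 contains concluding remarks.

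## 2 Error Bounds for Monotone Inclusions

It is convenient to state the main theorem for the solution map $T=F^{-1}$.

**Theorem 2.1.** *Assume (H$_q$). There is a constant $C$, depending only on $X$ and $q$ and absolute for Hilbert spaces, with the following property. Let $T:X^*\rightrightarrows X$ be monotone, with $\emptyset\ne T(v)\subset\mathbb B(0,R)$ for all $v$. Then every ball $\mathbb B(v_0,\varepsilon)$ contains a point $\bar v$ such that $T(\bar v)$ is a singleton $\{\bar x\}$ and*

$$\|x-\bar x\|^{2q-1}\le\frac{CR^{2q-1}}{\varepsilon}\,\|v-\bar v\|\quad\forall\,v\in X^*,\ \forall\,x\in T(v).\tag{2}$$

Fix the constants

$$K=1000,\qquad A=8K,\qquad L=10^{12},\qquad \alpha=\frac1{40\sqrt L}.$$

Choose $\eta>0$ so small that $8\eta A^2S\le1$ and $\sigma:=A\sqrt{5\eta}\le\alpha/80$. A large parameter $\Lambda\ge1$ will be chosen last. Constants denoted by $C$ below depend on neither $\Lambda$ nor $T$. By translation and scaling we may assume $R=1$, $v_0=0$ and $\varepsilon=3K$.

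A *state* is a triple $\omega=(v,x,w)$ with $x\in T(v)$ and $w\in X^*$. We call $w$ its *velocity* and $\langle w,x\rangle$ its *value*. A *straight move* of duration $t$ replaces $\omega$ by $(v+tw,x',w)$, where $x'\in T(v+tw)$. By monotonicity, it does not decrease the value.

A *scale* is a number $t=L^{-j}$, $j\ge0$, and we always write $s=t^{1/p}$. The state $\omega$ is *rough* at scale $t$ if there exist $\theta\in\{\alpha,A\}$, $\ell\in(0,4t]$, $v'\in X^*$ and $x'\in T(v')$ with

$$\|v'-v-\ell w\|\le\theta\ell s,\qquad\|x'-x\|>\Lambda\theta\,t/s.\tag{3}$$

It is *tame* at scale $t$ if

$$\operatorname{diam}T\big(\{v+\ell w+e:\ 0\le\ell\le2t,\ \|e\|\le4Kts\}\big)\le2\Lambda A\,t/s.\tag{4}$$

We say that $(\omega',t/L)$ *follows* $(\omega,t)$, where $\omega'=(v',x',w')$, if $\omega$ is tame at scale $t$ and

$$\|w'-w\|\le Ks,\qquad\|v'-v-\ell w\|\le2Kts\tag{5}$$

for some $\ell\in[0,t]$. Fix $\omega_0=(0,x_0,0)$ with $x_0\in T(0)$. This state is tame at scale $1$.

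**Lemma 2.2.** *Suppose there is an infinite chain $(\omega_j,L^{-j})$, $j\ge0$, starting at $(\omega_0,1)$, in which each pair follows the preceding one. Then (2) holds for some $\bar v\in\mathbb B(0,3K)$, with a constant depending only on $\Lambda$ and $q$.*

*Proof.* Write $t_j=L^{-j}$, $s_j=t_j^{1/p}$ and $v_{j+1}=v_j+\ell_jw_j+e_j$ as in (5). Since $p\le2$, we have $\|w_i-w_j\|\le2Ks_j$ for $i\ge j$. Hence $v_j$ converges to some $\bar v$, and

$$\Big\|\bar v-v_j-\Big(\sum_{i\ge j}\ell_i\Big)w_j\Big\|\le\sum_{i\ge j}\|e_i\|+2Ks_j\sum_{i>j}\ell_i\le3Kt_js_j.$$

In particular $\|\bar v\|\le3K$. As $\sum_{i\ge j}\ell_i\le2t_j$, condition (4) gives

$$\operatorname{diam}T\big(\mathbb B(\bar v,Kt_j^{1+1/p})\big)\le2\Lambda A\,t_j^{1/q}\quad\forall\,j.$$

The conclusion follows because $1+1/p=(2q-1)/q$ and $T$ is bounded. □

From now on we suppose that no such chain exists, and we seek a contradiction for large $\Lambda$. The assumption allows well-founded recursion over the pairs $(\omega,t)$ reachable from $(\omega_0,1)$.

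To each such pair we assign a random experiment with finitely many outcomes, called a *run of scale $t$*. It has a duration $\ell$ and a final state $(v',x',w')$. Its *increment* is $\xi=w'-w$ and its *deviation* is $v'-v-\ell w$. These will satisfy

$$t\le\ell\le5t,\qquad\mathsf E\xi=0,\qquad\|\xi\|\le2As,\qquad\|v'-v-\ell w\|\le6Ats.\tag{6}$$

There are three kinds of runs.

**Jump runs.** Suppose $\omega$ is rough at scale $t$. Fix data as in (3) and a unit vector $e\in X^*$ with $\langle e,x'-x\rangle=\|x'-x\|$. With probability $\eta$, pass to $(v',x',w+2\theta se)$ in time $\ell$. Otherwise pass to $(v,x,w-\frac{\eta}{1-\eta}2\theta se)$ in time zero. In both cases, finish with a straight move of duration $t$. The bounds (6) are immediate.

**Idle runs.** If $\omega$ is neither rough nor tame at scale $t$, make a straight move of duration $t$.

**Composite runs.** If $\omega$ is tame and not rough at scale $t$, perform successive runs of scale $t/L$, called its *children*. One child may be *trimmed*, as described below. After each child and its possible trimming, apply these rules:

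- If the velocity differs from $w$ by more than $Ks$, the run *overflows*. Make a straight move of duration $t$, called a *rest* of scale $t$, and stop.
- Otherwise, stop if the elapsed time is at least $t$.

There are at most $L$ children.

Trimming is used only when $q=2$, and only for the $(L/2+1)$-st child, which we call the *middle child*. This child is *sheltered* if it is performed and the deviation accumulated by the parent before it has norm at most $\alpha ts/4$. Exactly the sheltered middle children are trimmed.

Let $\xi$ be the increment of a sheltered child and $t'=t/L$. With expectations conditional on the start of the child, put

$$H=\{\|\xi\|>\sqrt{t'}\},\qquad\mu=\mathsf E[\xi1_H],\qquad\gamma=\frac2{t'}\,\mathsf E[\|\xi\|^21_H].$$

If $\gamma=0$, do nothing. Otherwise change the final velocity so that the increment becomes

$$\hat\xi=\xi1_{H^c}+\zeta\mu/\gamma,$$

where $\zeta\in\{0,1\}$ is independent of the child and $\mathsf P(\zeta=1)=\gamma$. Inequality (9) below shows that $\gamma\le2\sigma^2<1$. A trimming is *effective* if $\hat\xi\ne\xi$.

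We have $\mathsf E\hat\xi=0$, $\|\mu\|/\gamma\le\sqrt{t'}/2$ and $\mathsf P(H)\le\gamma/2$. In particular $\|\hat\xi\|\le2A\sqrt{t'}$, and the trimming is effective on $H$. For every vector $n$, the Cauchy–Schwarz inequality gives

$$\mathsf E\langle n,\hat\xi\rangle^2\le\mathsf E[\langle n,\xi\rangle^21_{H^c}]+\frac{\langle n,\mu\rangle^2}{\gamma}\le\mathsf E\langle n,\xi\rangle^2-\tfrac12\mathsf E[\langle n,\xi\rangle^21_H].\tag{7}$$

Summing over an orthonormal basis shows that $\Delta:=\mathsf E\|\xi\|^2-\mathsf E\|\hat\xi\|^2\ge\gamma t'/4$. Consequently

$$\mathsf E\|\hat\xi-\xi\|\le4\Delta/\sqrt{t'},\qquad t'\,\mathsf P(\hat\xi\ne\xi)\le6\Delta.\tag{8}$$

We check that the recursion is legitimate. Each child starts with velocity within $Ks$ of $w$. By (6) for the children, the deviation accumulated after any number of them has norm at most

$$L\cdot6A(t/L)^{1+1/p}+(t+5t/L)Ks\le2Kts.$$

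So each child starts from a pair that follows $(\omega,t)$. Adding the last increment and the possible rest gives (6) for the parent. Moreover, an idle run, or a composite run that does not overflow, satisfies (5) with its duration $\ell\in[t,2t]$.

When $q=2$, the same induction gives

$$\mathsf E\|\xi\|^2\le\sigma^2t,\qquad\mathsf E\|v'-v-\ell w\|\le10\sigma t^{3/2}.\tag{9}$$

Indeed, a jump run has $4\eta\theta^2t\le\mathsf E\|\xi\|^2\le5\eta\theta^2t$, and its expected deviation is at most $(4\eta A+\sigma)t^{3/2}$. In a composite run, orthogonality and (7) bound the second moment of every partial sum of increments by $\sigma^2t$. The expected deviation at any stage is therefore at most $(10L^{-1/2}+5+1)\sigma t^{3/2}$. By Markov's inequality and $\sigma\le\alpha/80$,

$$\mathsf P(\text{the middle child is performed and is not sheltered})\le\tfrac12.\tag{10}$$

Now perform the run from $(\omega_0,1)$. Let $N_J$, $N_I$, $N_O$ and $N_T$ be the expected sums of the scales of, respectively, its jump runs, idle runs, overflowing runs and effectively trimmed runs. Runs at all depths are counted.

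**Lemma 2.3.** *We have $\Lambda\eta\alpha^2N_J\le5A$ and $N_T\le6N_J$.*

*Proof.* In a jump run, monotonicity and (3) give $\langle w,x'-x\rangle\ge-\theta s\|x'-x\|$. Since the increment has mean zero, the expected increase of the value is at least

$$\eta\langle w+2\theta se,x'-x\rangle\ge\eta\theta s\|x'-x\|\ge\Lambda\eta\theta^2t.\tag{11}$$

The initial value is $0$ and the final value is at most $2A$. For $q>2$ there is no trimming, and the lemma follows.

Let $q=2$. Let $V$ be the expected sum of the squared norms of the increments of all jump runs. Then $4\eta\alpha^2N_J\le V\le N_J$, and by (11) these runs gain at least $\Lambda V/5$. Let $D$ be the expected sum of the numbers $\Delta$ over all trimmings. By orthogonality, the final velocity has second moment $V-D$. Hence $D\le V$, and (8) gives $N_T\le6N_J$.

It remains to bound the cost of trimming. Consider a sheltered child of a run from $(v,x,w)$ of scale $t$. When the child ends, the elapsed time of the parent lies in $[t/2,2t]$. The parent's deviation then has norm at most

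$$\big(\alpha/4+5K/L+6AL^{-3/2}\big)ts\le\alpha ts/2.$$

The parent's initial state is not rough. Thus the child ends with a solution $x'$ such that $\|x'-x\|\le\Lambda\alpha\sqrt t=\Lambda\sqrt{t'}/40$. By (8), trimming changes the expected value by

$$\mathsf E\langle\hat\xi-\xi,x'\rangle=\mathsf E\langle\hat\xi-\xi,x'-x\rangle\ge-\Lambda\Delta/10.$$

Altogether $2A\ge\Lambda V/5-\Lambda D/10\ge\Lambda V/10\ge\frac25\Lambda\eta\alpha^2N_J$. □

**Lemma 2.4.** *We have $N_J+N_O+N_T\ge1/10$.*

*Proof.* Call jump runs, idle runs and rests *motions*. Their durations add up to at least $1$, so

$$1\le5N_J+N_I+N_O.\tag{12}$$

Consider an idle run of scale $t$ that is not the first motion, and let $M$ be the preceding motion. We claim that one of the following holds:

(i) a run of scale at least $t$ is effectively trimmed between the two motions;

(ii) $M$ is a jump run or a rest of scale at least $t$;

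(iii) $M$ is an idle run of scale at least $Lt$.

Suppose none holds. Then $M$ is the last motion of a run $P$ of scale $t$, which is either idle or composite without overflow. Our idle run starts at the final state $(v',x',w')$ of $P$.

Let $(v,x,w)$ be the initial state of $P$. It is not rough, and (5) holds with some $\ell\in[t,2t]$. For $0\le\ell'\le2t$ and $\|e\|\le4Kts$ we obtain

$$\|v'+\ell'w'+e-v-(\ell+\ell')w\|\le8Kts\le A(\ell+\ell')s.$$

Since (3) fails, $T$ maps all the points $v'+\ell'w'+e$ into $\mathbb B(x,\Lambda At/s)$. So $(v',x',w')$ is tame at scale $t$, which is impossible at the start of an idle run. The claim is proved.

Each event in (i)–(iii) is used by at most one idle run, namely the next motion. If the first motion is idle, its scale is at most $1/L$, because $\omega_0$ is tame at scale $1$. Therefore

$$N_I\le1/L+N_T+N_J+N_O+N_I/L.$$

Together with (12), this proves the lemma. □

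The next estimate is proved in Section 3.

**Proposition 2.5.** *We have $N_O\le C(N_J+N_T)$.*

*Proof of Theorem 2.1.* Lemmas 2.3 and 2.4 and Proposition 2.5 give $1/10\le CN_J\le C'/\Lambda$, where $C'$ is independent of $\Lambda$ and $T$. For $\Lambda>10C'$ this is a contradiction. Hence an infinite chain exists, and Lemma 2.2 applies. □

**Corollary 2.6.** *Assume (H$_q$). Let $F:X\rightrightarrows X^*$ be monotone and $O$ an open subset of its range. For every $\bar v$ in a dense subset of $O$, problem (1) has a unique solution $\bar x$, and there exist $\tau,\delta>0$ such that*

$$\|x-\bar x\|^{2q-1}\le\tau\,\mathrm d(\bar v,F(x))\quad\text{whenever}\quad\mathrm d(\bar v,F(x))<\delta.$$

*Proof.* Let $v_0\in O$. By fact (a), $F^{-1}$ is bounded on $\mathbb B(v_0,2\varepsilon)\subset O$ for all small $\varepsilon$. Extend its restriction to this ball by fact (b). Apply Theorem 2.1 in $\mathbb B(v_0,\varepsilon)$ and take $\delta=\varepsilon$. □

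On bounded domains the bound is global. It also yields a functional error bound in the sense of [16, Definition 1.2].

**Corollary 2.7.** *Assume (H$_q$), and let $F$ be maximal monotone with domain in $\mathbb B(0,R)$. For each $\varepsilon>0$ there is $\bar v\in\mathbb B(0,\varepsilon)$ such that (1) has a unique solution $\bar x$ and, for all $x\in X$,*

$$\|x-\bar x\|^{2q-1}\le\tau\,\mathrm d(\bar v,F(x)),\qquad\|x-\bar x\|^{2q}\le4^q\tau\,g(x).$$

*Here $\tau=CR^{2q-1}/\varepsilon$, and $g(x)=\sup\{\langle v-\bar v,x-y\rangle:v\in F(y)\}$ is the gap function.*

*Proof.* The first inequality follows from fact (c) and Theorem 2.1. For the second, put $r=\|x-\bar x\|/2$ and choose a unit vector $e\in X^*$ norming $x-\bar x$. Let $v=\bar v+\tau^{-1}r^{2q-1}e$ and $y\in F^{-1}(v)$. Then $\|y-\bar x\|\le r$, so $g(x)\ge\tau^{-1}r^{2q}$. □

## 3 The Overflow Estimate

We prove Proposition 2.5, beginning with the simpler case.

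*Proof for $q>2$.* Fix a composite run of scale $t$ and condition on its start. Let $\xi_1,\xi_2,\dots$ be the increments of the jump runs inside it, in order, and let $t_1,t_2,\dots$ be their scales. Then $\sum t_i\le t$. Conditionally on the past, $\xi_i$ has mean zero and $p$-th moment at most $8\eta A^2t_i\le t_i/S$.

Put $W_i=s^{-1}(\xi_1+\dots+\xi_i)$ and $\rho(w)=(1+\|w\|^p)^{1/p}$. By fact (d) and Jensen's inequality, the conditional mean of $\rho(W_i)-\rho(W_{i-1})$ is at most $t_i/t$. Thus $\rho(W_i)\le2+M_i$ for a martingale $M$ starting at $0$. Since $\rho$ is 1-Lipschitz,

$$\mathsf EM_i^2\le4A^2\,\mathsf E\sum_l(t_l/t)^{2/p}.$$

An overflow forces $\max_iM_i>1$. By Doob's inequality,

$$t\,\mathsf P(\text{overflow})\le4A^2\,\mathsf E\sum_lt_l(t_l/t)^{2/p-1}.$$

Sum this over all composite runs. Since $p<2$, we obtain $N_O\le4A^2N_J\sum_{k\ge1}L^{-k(2/p-1)}\le CN_J$. □

For $p=2$ this series diverges. In the rest of the section $X=X^*$ is a Hilbert space.

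Call the $L$-adic subintervals of $[0,1]$ *slots*. Assign $[0,1]$ to the top run. Assign to the children of a composite run the consecutive subintervals obtained by dividing its slot into $L$ equal parts; some may remain unused. A run of scale $t$ then occupies a slot of length $t$.

Attach the random choice made by a jump run, or by the trimming of a run, to the right endpoint of its slot. Let $\mathcal F_I$ be generated by the choices attached to points up to and including the left endpoint of $I$.

Let $\xi_I$ be the increment of the run occupying $I$, before any trimming of that run. Put $\xi_I=0$ if there is no such run. Call $I$ *covered* if it is contained in the slot of a jump run; this is an $\mathcal F_I$-event. For unit vectors $n$, define

$$a_I(n)=\begin{cases}1,&I\text{ covered},\\ |I|^{-1}\,\mathsf E[\langle n,\xi_I\rangle^2\mid\mathcal F_I],&\text{otherwise},\end{cases}\qquad a_I=\max_{\|n\|=1}a_I(n).$$

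By (9), $a_I\le\sigma^2$ for uncovered slots.

Let $J$ be a uniformly chosen subslot of $I$ of *depth* $k$, that is, of length $L^{-k}|I|$. Orthogonality and (7) give

$$a_I(n)\le\mathsf E[a_J(n)\mid\mathcal F_I],\qquad a_I\le\mathsf E[a_J\mid\mathcal F_I].\tag{13}$$

Define

$$\delta_k(I)=\mathsf E[a_J^2\mid\mathcal F_I]-a_I^2+\mathsf P(\text{a run of depth }1,\dots,k\text{ in }I\text{ is effectively trimmed}\mid\mathcal F_I).$$

By (13),

$$\mathsf E[(a_J-a_I)^2\mid\mathcal F_I]\le\delta_k(I)\le2.\tag{14}$$

The numbers $\sum_{|I|=L^{-j}}|I|\,\mathsf Ea_I^2$ are nondecreasing in $j$. They equal $N_J$ for large $j$, because the experiment is finite. Telescoping therefore gives

$$\sum_I|I|\,\mathsf E\delta_k(I)\le kN_J+kL^kN_T.\tag{15}$$

In the next two lemmas we fix a composite run and condition on its start. We rescale its slot $I$ to $[0,1]$ and divide velocities by $\sqrt{|I|}$. Write $a=a_I$ and $\delta_k=\delta_k(I)$.

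If $a=0$, the martingale of partial sums of increments vanishes, and there is no overflow. So assume $a>0$, and define the integer $m\ge2$ by

$$2^{-m-2}<a\le2^{-m-1}.$$

The first lemma says that variance in a fixed direction cannot persist through many scales without some trimming.

**Lemma 3.1.** *We have $\delta_{m+1}\ge\exp(-13000\cdot2^m)$.*

*Proof.* Put $k=m+1$ and choose $n$ with $a_I(n)=a$. Call a depth-$k$ slot $J$ *exceptional* if $|a_J(n)-a|>a/2$. For uniformly chosen $J$, inequality (13) gives $\mathsf E(a_J-a_J(n))\le\mathsf E|a_J-a|$. Hence $\mathsf E|a_J(n)-a|\le2\sqrt{\delta_k}$ by (14), and

$$\mathsf P(\text{some depth-}k\text{ slot is exceptional})\le4L^k\sqrt{\delta_k}/a.\tag{16}$$

The slot of the middle child contains $N=L^m$ slots $J_1,\dots,J_N$ of depth $k$. Put $y_i=\sqrt L\,\langle n,\xi_{J_i}\rangle$ before the first exceptional slot among them. From that slot on, let the $y_i$ be independent symmetric variables with values $\pm\sqrt{a/N}$.

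Covered slots are exceptional. Thus the $y_i$ are martingale differences, bounded by $2A/\sqrt N$, with conditional variances in $[a/(2N),3a/(2N)]$.

Let $Z=\sum y_i$ and $\lambda=16/a$. Our constants ensure $2\lambda|y_i|\le1$. We use $1+y+y^2/3\le e^y\le1+y+y^2$ for $|y|\le1$, and $\log(1+y)\ge3y/4$ for $0\le y\le1/2$. Conditionally on the history before the middle slot, they give

$$\mathsf Ee^{\lambda Z}\ge e^{32/a},\qquad\mathsf Ee^{2\lambda Z}\le e^{1536/a}.$$

By the Cauchy–Schwarz inequality, $e^{32/a}\le e^{16/a}+e^{768/a}\,\mathsf P(Z>1)^{1/2}$. Hence the conditional probability of $Z>1$ is at least $e^{-1536/a}$.

By (10), with probability at least $\frac12e^{-1536/a}$ we have $Z>1$ and the middle child is either sheltered or not performed. On this event, suppose that no slot is exceptional and that no run of depth $2,\dots,k$ is effectively trimmed. Then the middle child is performed, and its increment is $\sum_i\xi_{J_i}$. This has norm greater than $L^{-1/2}$, so the middle child itself is effectively trimmed. With (14) and (16), we conclude that

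$$\tfrac12e^{-1536/a}\le\delta_k+4L^k\sqrt{\delta_k}/a\le6L^k\sqrt{\delta_k}/a.$$

Since $1/a<2^{m+2}$,

$$\delta_k\ge\big(12\cdot2^{m+2}L^{m+1}\big)^{-2}\exp(-12288\cdot2^m)\ge\exp(-13000\cdot2^m).\qquad\square$$

**Lemma 3.2.** *We have $\mathsf P(\text{overflow})\le C\sum_{k\ge1}(2L)^{-k}\delta_k$.*

*Proof.* For an $L$-adic point $u$, let $W(u)$ be the sum of the velocity changes inside the run that are attached to points in $(0,u]$. Any trimming of the fixed run itself is excluded. An overflow implies $\|W(i/L)\|>K$ for some $i$.

Call a depth-$k$ slot $J=[u,u']$ *regular* if $a_J\le2^{-k}$ and $W(u')-W(u)=\xi_J$. Let $B_k$ be the event that some depth-$k$ slot is irregular. For $2\le k\le m$, irregularity requires either $a_J-a>2^{-k-1}$ or an effective trimming at depth at most $k$. By (14) and the definition of $\delta_k$,

$$\mathsf P(B_k)\le4^{k+1}L^k\delta_k.\tag{17}$$

Put $\rho(w)=(1+\|w\|^2)^{1/2}$. Fix $k\ge2$, $0<\kappa\le K/2$, and depth-$k$ grid points $u<u'$. We claim that, conditionally on the history up to $u$,

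$$\mathsf P\left(\begin{array}{c}\text{all depth-}k\text{ slots in }[u,u']\text{ are regular, and}\\ \rho(W(u'))-\rho(W(u))>u'-u+\kappa\end{array}\right)\le e^{-2^k\kappa^2/8}.\tag{18}$$

To prove this, start from $W(u)$ and add the increments $\xi_J1_{\{a_J\le2^{-k}\}}$ in order. On the event in (18), this walk agrees with $W$. Each step $\xi$ has norm at most $\beta=2AL^{-k/2}$. It increases $\rho$ by at most

$$Y=\langle n,\xi\rangle+\|\xi\|^2/2,$$

where $n$ is the gradient of $\rho$ at the current position, so that $\|n\|\le1$. Conditionally on the past,

$$|Y|\le2\beta,\qquad\mathsf EY\le|J|/2,\qquad\mathsf EY^2\le(2^{1-k}+\beta^2/2)|J|.$$

For $\lambda=2^{k-2}\kappa$ we have $2\lambda\beta\le1$. Hence $\mathsf Ee^{\lambda Y}\le\exp((\lambda+2^{1-k}\lambda^2)|J|)$. Iteration and Markov's inequality yield (18).

Let $\Omega_m$ be the union of the events in (18) with $k=m$, $u=0$ and $\kappa=K/2$. By Lemma 3.1,

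$$\mathsf P(\Omega_m)\le L^m\exp(-31250\cdot2^m)\le e^{-2^m}\delta_{m+1}.\tag{19}$$

For $2\le k<m$, let $\Omega_k$ be the event that, for some $u<u'$, the event in (18) occurs with $\kappa=2^{-k/4}$ and $[0,u]$ contains an irregular slot of depth $k+1$. The last condition is known at $u$. Therefore

$$\mathsf P(\Omega_k)\le L^{2k}\exp(-2^{k/2}/8)\,\mathsf P(B_{k+1}).\tag{20}$$

Suppose that none of $B_2,\Omega_2,\dots,\Omega_m$ occurs. Let $u_k$ be the left endpoint of the first irregular depth-$k$ slot, with $u_k=1$ if there is none. We show by downward induction on $k$ that every depth-$k$ grid point $u\le u_k$ satisfies

$$\rho(W(u))\le1+u+K/2+\sum_{l=k}^{m-1}\big(2AL^{-l/2}+2^{-l/4}\big).\tag{21}$$

For $k=m$ this is the failure of $\Omega_m$. Let $k<m$. If $u\le u_{k+1}$, the induction hypothesis applies directly.

Otherwise let $[b,c]$ be the depth-$k$ slot containing the first irregular slot of depth $k+1$. Then $b\le u_{k+1}$ and $c\le u\le u_k$. The induction hypothesis applies at $b$. The slot $[b,c]$ is regular, so crossing it increases $\rho$ by at most $2AL^{-k/2}$. As $\Omega_k$ fails, the further increase from $c$ to $u$ is at most $u-c+2^{-k/4}$. This proves (21).

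Since $B_2$ fails, $u_2=1$. Thus (21) gives $\|W(i/L)\|\le8+K/2<K$ for all $i$, and there is no overflow. The lemma now follows from (17), (19) and (20), because the factors $e^{-2^k}$ and $\exp(-2^{k/2}/8)$ decay faster than any geometric sequence. □

*Proof of Proposition 2.5 for $q=2$.* Sum Lemma 3.2 over all composite runs and use (15):

$$N_O\le C\sum_{k\ge1}(2L)^{-k}\big(kN_J+kL^kN_T\big)\le2C(N_J+N_T).\qquad\square$$

## 4 Necessary Conditions

For $2\le q<\infty$, define $G:\ell^q\to\ell^p$ by

$$G(x)_k=h_k(x)\,|x_k|^{q-2}x_k,\qquad h_k(x)=\sum_{j\ge k}|x_j|^q.$$

For $q=2$ this is a cubic polynomial map. Let $(e_n)$ denote the unit vectors.

**Proposition 4.1.** *The map $G$ is a monotone homeomorphism. For every $v\in\ell^p$ and $\delta>0$,*

$$\liminf_{n\to\infty}\|G^{-1}(v+\delta e_n)-G^{-1}(v)\|\ge\delta^{1/(2q-1)}.\tag{22}$$

*Proof.* Let $d_k=|y_k|^q-|x_k|^q$. The convexity of $|\cdot|^q$ gives

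$$q\langle G(y)-G(x),y-x\rangle\ge\sum_k\big(h_k(y)-h_k(x)\big)d_k=\frac12\Big(\sum_kd_k\Big)^2+\frac12\sum_kd_k^2.\tag{23}$$

Thus $G$ is monotone. It is continuous, and $\langle G(x),x\rangle\ge\|x\|^{2q}/2$. By fact (c), it is onto.

Suppose $G(y^i)\to G(x)$. Then $(y^i)$ is bounded, and (23) gives $\|y^i\|\to\|x\|$ and $|y^i_k|\to|x_k|$ for each $k$. Since $G$ preserves the signs of coordinates, $y^i_k\to x_k$. Hence $y^i\to x$ in norm. This proves that $G$ is injective and that $G^{-1}$ is continuous.

Let $x=G^{-1}(v)$ and $y^n=G^{-1}(v+\delta e_n)$. The coordinates of $G$ after the $n$-th depend only on the coordinates of its argument after the $n$-th, through the same formula. Injectivity therefore gives $y^n_k=x_k$ for $k>n$. It follows that

$$\big(|y^n_n|^q+h_{n+1}(x)\big)|y^n_n|^{q-1}=|v_n+\delta|.$$

As $n\to\infty$, we obtain $|y^n_n|\to\delta^{1/(2q-1)}$, whereas $x_n\to0$. □

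**Theorem 4.2.** *Assume (H$_q$), and suppose that $X$ contains an isomorphic copy of $\ell^q$. For a nondecreasing $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$, the following are equivalent:*

(a) $\limsup_{t\downarrow0}\phi(t)/t^{2q-1}<\infty$;

(b) *for every surjective monotone $F:X\rightrightarrows X^*$, there is a dense set of $\bar v\in X^*$ such that (1) has a unique solution $\bar x$ and $F^{-1}$ is $\phi$-calm at $(\bar v,\bar x)$;*

(c) *for every surjective maximal monotone $F:X\rightrightarrows X^*$, the map $F^{-1}$ is $\phi$-calm at some point of its graph.*

*Proof.* Corollary 2.6 shows that (a) implies (b), and (b) clearly implies (c).

Let $\iota:\ell^q\to X$ be an isomorphic embedding with $\|\iota z\|\ge\|z\|$. Put $T=\iota G^{-1}\iota^*$. This map is monotone and continuous on $X^*$, so $F=T^{-1}$ is surjective and maximal monotone. By the Hahn–Banach theorem, there are $f_n\in X^*$ with $\|f_n\|\le1$ and $\iota^*f_n=e_n$.

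Suppose (a) fails. Choose $t_i\downarrow0$ with $\phi(t_i)/t_i^{2q-1}\to\infty$, and fix any $\bar v$. By (22), there are points $v_i=\bar v+(2t_i)^{2q-1}f_{n_i}$ with $\|T(v_i)-T(\bar v)\|\ge t_i$. Then $v_i\to\bar v$ and $T(v_i)\to T(\bar v)$, while

$$\frac{\phi(\|T(v_i)-T(\bar v)\|)}{\|v_i-\bar v\|}\ge\frac{\phi(t_i)}{(2t_i)^{2q-1}}\to\infty.$$

Thus (c) fails. □

**Remarks.**

(a) Theorem 4.2 applies to every infinite dimensional Hilbert space with $q=2$, and to $\ell^q$ and $L^q[0,1]$ with $q>2$.

(b) In the Hilbert case of Corollary 2.7, consider the proximal point iterates $x_k+\bar v\in x_{k+1}+F(x_{k+1})$. The errors $r_k=\|x_k-\bar x\|$ satisfy $r_{k+1}^2+\tau^{-2}r_{k+1}^6\le r_k^2$. Hence they converge to zero at the rate $O(k^{-1/4})$. The derivation of rates from Hölder calmness is standard; see [7].

## 5 Conclusion

We have determined which error bound functions can be guaranteed for monotone inclusions after a small change of the right-hand side. In infinite dimensional Hilbert spaces they are exactly those of size $O(t^3)$. In $\ell^q$ and $L^q[0,1]$ with $q>2$ they are exactly those of size $O(t^{2q-1})$.

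Two questions remain open. First, we prove only that the good right-hand sides are dense, and we do not otherwise measure their size. Second, in a 2-uniformly convex space that is not isomorphic to a Hilbert space, such as $L^r[0,1]$ with $1<r<2$, Corollary 2.6 gives each order greater than three. We have not proved that order three is attained there, because our estimate of the cost of trimming uses orthogonality.

## References

[1] J.M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* 303 (1987) 517–527.

[2] D.L. Burkholder and R.F. Gundy, Extrapolation and interpolation of quasi-linear operators on martingales, *Acta Math.* 124 (1970) 249–304.

[3] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* 15 (1964) 445–447.

[4] M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, *Proc. London Math. Soc.* 51 (1985) 113–126.

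[5] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, Cambridge, 1985.

[6] P.S. Kenderov, Monotone operators in Asplund spaces, *C. R. Acad. Bulgare Sci.* 30 (1977) 963–964.

[7] G. Li and B.S. Mordukhovich, Hölder metric subregularity with applications to proximal point method, *SIAM J. Optim.* 22 (2012) 1655–1684.

[8] E. Matoušková and L. Zajíček, Second order differentiability and Lipschitz smooth points of convex functionals, *Czechoslovak Math. J.* 48 (1998) 617–640.

[9] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976) 130–185.

[10] R.R. Phelps, Lectures on maximal monotone operators, *Extracta Math.* 12 (1997) 193–230.

[11] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* 20 (1975) 326–350.

[12] D. Preiss and L. Zajíček, Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions, *Rend. Circ. Mat. Palermo (2)* Suppl. 3 (1984) 219–223.

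[13] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.* 16 (1969) 397–407.

[14] H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* 16 (1991) 1127–1138.

[15] E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*, Springer-Verlag, New York, 1990.

[16] R. Zhang, Nonlinear functional error bounds, *Pac. J. Optim.* 1 (2005) 219–231.
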